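# How Much Memory Does a Model-based Incident Handler Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many memory states an incident handler needs to keep both its false-alarm frequency and an attacker's long-run profit below $\varepsilon$ under several threat scenarios. The plant is a finite ergodic Markov decision process whose actions share one support and whose dynamics do not depend on the handler's reaction. If the attacker can read the memory, the answer is $\Theta(\varepsilon^{-d})$, where $d$ is an explicit dimension determined by the attacker's actions and objectives. If the memory is randomized and hidden, the answer is $\Theta(\varepsilon^{-1})$ for every $d\ge1$. Deterministic handlers attain $\Theta(\varepsilon^{-d})$ when the model is rational, but can need more otherwise. For a fully actuated plant with $d$ independent event counts, they need $\varepsilon^{-d-d/(d+1)+o(1)}$ states for almost every vector of nominal event rates.

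## I. INTRODUCTION

An incident handler watches a control system, compares its behavior with a model, and reacts when the two disagree. Sasahara and Sandberg [1] describe this interaction as a dynamic signaling game on a Markov decision process. Under their assumptions, an attacker who must avoid detection eventually behaves as a benign controller. Their handler recalls the entire history, follows a pure strategy known to the attacker, and faces one threat scenario. They suggest adding types to cover further scenarios.

An implemented handler has finitely many states, and an attacker who knows its rule also knows what it has forgotten. We ask how much memory is needed to remove all but $\varepsilon$ of her long-run profit at a false-alarm frequency of at most $\varepsilon$. In particular, does each additional scenario need its own memory, and is anything lost by using pure strategies?

We consider finite ergodic plants whose actions share one support and whose dynamics ignore the reaction. The answers depend on an integer $d$, the *threat dimension*, which we assume to be positive.

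1. If the handler may randomize but the attacker sees its memory, $\Theta(\varepsilon^{-d})$ states are necessary and sufficient. Pure handlers attain this order when the model is rational.
2. If the memory is hidden, $\Theta(\varepsilon^{-1})$ states are necessary and sufficient.
3. For fully actuated plants with $d$ independent event counts, the requirement for pure handlers depends on the arithmetic of the nominal event rates. For almost every vector of rates, its exponent is $d+d/(d+1)$.

The later work on Bayesian defense [2] and on covert control of Markov decision processes [3], [4] gives the defender the whole trajectory. Finite-memory inference goes back to Hellman and Cover [5] and Leighton and Rivest [6], where the data do not respond to the observer. For bias estimation in that setting, deterministic machines attain the same order of error as randomized ones [7]. Our lower bound for hidden memory adapts the argument of [5], [6].

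In repeated games, review strategies [8] give approximate deterrence. Lehrer and Solan [9] characterize the sets approachable by automata, and Monte [10] shows that bounded memory can make reputations permanent. The closest lower bound known to us is Wang's for deterministic approximate counting of several symbols [11]. It concerns worst-case inputs and does not extend to randomized counters, which remain effective even against an adversary who reads the memory [12]. Our first bound covers randomized handlers and attackers who can only bias the plant.

Our constructions use counters in the tradition of Page [13]. The main lower bound uses an argument of Aleksandrov–Bakelman–Pucci type (see [14] for discrete versions), combined with the semidiscrete transport theorem of [15].

Section II sets up the model, and Section III states the results. Section IV gives examples, and Section V concludes.

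### Notation

For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the distance to the integer lattice in that norm. Cardinality is written $\#$. Positive constants $c,C$ may change from line to line. They depend on the model but not on the handler or on $\varepsilon$. All bounds are for sufficiently small $\varepsilon>0$. Proofs are collected in the Appendix.

## II. MODELING USING FINITE AUTOMATA

### A. Motivating Example

Consider a water tank with levels $1,\dots,K$. From level $x$, the water rises one level with probability $p_x$ and otherwise falls one level. A move past either end leaves the level unchanged. A hijacked controller can replace $p_x$ by $p_x+\delta$ or $p_x-\delta$, both in $(0,1)$.

One intruder may profit from a full tank and another from an empty one. The handler could keep one counter for each event, but then the numbers of states multiply. It could instead alternate between the events, but an intruder who knows the schedule would act while her event is unwatched. We want to know whether some other encoding avoids both problems.

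### B. System Description

The plant has finite state and action sets $\mathcal X,\mathcal A$, transition probabilities $p(y|x,a)$, and a known initial state. The benign sender follows a stationary policy, possibly deterministic, with transition matrix $P$. As in the examples of [1], the reaction does not affect the plant. The following assumption is in force throughout.

**Assumption 1.** The matrix $P$ is irreducible and aperiodic. For all $x,a$, the law $p(\cdot|x,a)$ has the same support as $P(x,\cdot)$.

A *handler* consists of a finite memory set $\mathcal M$, an initial law, a time-invariant update kernel $\phi(m'|m,x,y)$, and a reaction map $r:\mathcal M\to\{0,1\}$. Any clock must be part of the memory. At step $k$, the reaction is $R_k=r(m_{k-1})$, where $1$ denotes an alarm. The sender chooses $A_k$, and then
$$X_k\sim p(\cdot|X_{k-1},A_k),\qquad m_k\sim\phi(\cdot|m_{k-1},X_{k-1},X_k).$$
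For a function $h$ of transitions, we write $h_k=h(X_{k-1},X_k)$.

The sender knows the handler's design, recalls all past states and her own actions, and may randomize. We distinguish three classes of handlers.

- **Hidden:** she observes nothing else. As in [1], she does not observe reactions.
- **Visible:** she also observes $m_0,\dots,m_{k-1}$.
- **Pure:** the initial law and the update are deterministic, so she can compute the memory.

### C. Game Setup

Let $f(x,y)\in\mathbb R^n$ list the quantities that an attacker may wish to influence. Let $\bar f$ be its stationary mean under $P$, and put $g=f-\bar f$. The malicious types are $\theta\in\{\pm e_1,\dots,\pm e_n\}$. Type $\theta$ receives the stage utility
$$(1-R_k)(\lambda+\theta\cdot g_k),$$
where $\lambda>0$ is the value of undisturbed access. The malicious utility in [1, Table II] has this form. Subtracting $\lambda$ gives her *profit*
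$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k=1}^T\big[(1-R_k)\,\theta\cdot g_k-\lambda R_k\big].$$

We use the following payoff version of asymptotic security.

**Definition 1.** A handler is *$\varepsilon$-secure* if

- $\limsup_T T^{-1}\mathbb E\sum_{k\le T}R_k\le\varepsilon$ under the benign policy, and
- the profit is at most $\varepsilon$ for every type and every sender strategy.

Against such a handler, benign behavior earns at least $-C\varepsilon$. It is therefore optimal up to $O(\varepsilon)$ for every type.

We denote the least number of states of an $\varepsilon$-secure handler in each class by
$$M_{\rm hid}(\varepsilon)\le M_{\rm vis}(\varepsilon)\le M_{\rm pure}(\varepsilon).$$

## III. ANALYSIS

### A. Definition of the Threat Dimension

Solving Poisson's equation gives $\chi:\mathcal X\to\mathbb R^n$ such that
$$\tilde g(x,y):=g(x,y)+\chi(y)-\chi(x)$$
has mean zero under $P(x,\cdot)$ for every $x$. The long-run effect of playing $a$ once at $x$ is the advantage vector
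$$\gamma(x,a):=\sum_y p(y|x,a)\,\tilde g(x,y).$$

Call $(x,a)$ *maskable* if $a$ has positive weight in some mixture of actions whose transition law at $x$ equals $P(x,\cdot)$.

**Definition 2.** Let $d_0$ be the dimension of the span of the vectors $\gamma(x,a)$ over maskable pairs, and let $d_1$ be the dimension of their span over all pairs. The *threat dimension* is
$$d:=\min\{d_0+1,\ d_1\}.$$

All unmaskable actions together thus contribute at most one dimension. If $d=0$, no attack changes the long-run mean of $f$, and a handler that never reacts is $0$-secure. From now on, $d\ge1$.

### B. Counter Handlers

Fix a vector score $h(x,y)$ and positive integers $W,L$. Let $\hat h_k$ be either $h_k$ itself or its unbiased random rounding to adjacent integers in each coordinate.

The *counter handler* starts at zero and accumulates $\hat h_k$ without reacting. When the norm of the sum exceeds $W$, it resets the sum and raises the alarm for $LW$ steps. It then resumes counting.

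**Lemma 1.** Let $\beta$ be the nominal stationary mean of $h$, and let $W$ be sufficiently large. The benign alarm frequency is at most $CL(W^{-1}+|\beta|)$. Under every sender strategy,
$$\Big|\mathbb E\sum_{k\le T}(1-R_k)h_k\Big|\le\frac2L\,\mathbb E\sum_{k\le T}R_k+2W.\tag{1}$$
The constants depend on $h$ only through its dimension and an upper bound on $|h|$.

An attacker therefore pays for each unit of accumulated score with a proportional amount of alarm time. Nominal noise takes about $W^2$ steps to cause an overflow, so $W$ of order $1/\varepsilon$ suffices.

### C. Visible Memory

Write $s=(m,x)$ and $S_k=(m_k,X_k)$. For a function $V$ of $s$, let $D_aV(s)$ be its expected one-step increment under action $a$. Let $DV(s)$ be the expected increment under the benign policy.

**Lemma 2.** Fix $\theta_1,\dots,\theta_d\in\mathbb R^n$. For every $\varepsilon$-secure visible handler, the nominal chain $(S_k)$ has a recurrent class $\mathcal S$, with stationary law $\pi$, and there are maps $V:\mathcal S\to\mathbb R^d$ and $\eta:\mathcal S\to[0,\infty)$ such that
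$$\mathbb E_\pi\eta\le C\varepsilon,\qquad |DV|\le\eta,$$
and, for every $i$ and $s=(m,x)\in\mathcal S$,
$$D_aV_i(s)\ge\theta_i\cdot\gamma(x,a)-\eta(s)\quad\text{for all }a,\tag{2}$$
$$D_aV_i(s)\le\theta_i\cdot\gamma(x,a)+\eta(s)\quad\text{if }(x,a)\text{ is maskable}.\tag{3}$$

Whatever its design, a secure handler thus carries a vector that responds to attacks and has almost no nominal drift. The next inequality shows that such a vector must take many values.

**Lemma 3.** Let $S,S'$ have the same law on a finite set $\mathcal S$. Let $V:\mathcal S\to\mathbb R^k$ and $\xi=V(S')-V(S)$. Suppose that each column $B_j(s)$ of a $k\times k$ matrix $B(s)$ satisfies
$$|y\cdot B_j(s)|\le\mathbb E\big[\,|y\cdot\xi|\ \big|\ S=s\big]\qquad\text{for all }y\in\mathbb R^k.$$
Then
$$\mathbb E\big[|\det B(S)|^{1/k}\big]\le2k\,(\#\mathcal S)^{1/k}\ \mathbb E\big|\mathbb E[\xi|S]\big|.$$

Lemma 3 places no upper bound on the jumps. This is needed because Lemma 2 supplies none. The three lemmas give the first main result.

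**Theorem 1.** Under Assumption 1 and $d\ge1$,
$$M_{\rm vis}(\varepsilon)=\Theta(\varepsilon^{-d}).$$
If $p$, $P$ and $f$ are rational, then also $M_{\rm pure}(\varepsilon)=\Theta(\varepsilon^{-d})$.

No visible encoding improves on $d$ separate counters by more than a constant factor.

### D. Hidden Memory

**Theorem 2.** Under Assumption 1 and $d\ge1$,
$$M_{\rm hid}(\varepsilon)=\Theta(\varepsilon^{-1}).$$

The handler secretly draws one linear combination of the scores at time zero and monitors only that combination. The candidates are in general position, so an attacker cannot move in a direction that most of them ignore. This works for every fixed $\lambda>0$.

### E. Pure Handlers

A pure handler cannot round at random. We determine the cost of this restriction in the following case.

**Assumption 2.** The plant is *fully actuated*: for every $x$, the convex hull of the laws $p(\cdot|x,a)$ contains every law sufficiently close to $P(x,\cdot)$ with the same support. Moreover, $f$ is integer-valued and its coordinates are *independent*, in the sense that $d=n$.

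**Theorem 3.** Let Assumptions 1 and 2 hold. If $\bar f$ is rational, then $M_{\rm pure}(\varepsilon)=\Theta(\varepsilon^{-d})$. If there are $c_0,\tau>0$ with
$$\|j\bar f\|\ge c_0\,j^{-\tau}\qquad\text{for all integers }j\ge1,\tag{4}$$
then, with constants that may also depend on $c_0$ and $\tau$,
$$c\,\varepsilon^{-d-\frac1{1+\tau}}\le M_{\rm pure}(\varepsilon)\le C\,\varepsilon^{-d-\frac{d\tau}{1+\tau}}.\tag{5}$$

Badly approximable vectors satisfy (4) with $\tau=1/d$. For them the two sides agree:
$$M_{\rm pure}(\varepsilon)=\Theta\big(\varepsilon^{-d-d/(d+1)}\big).$$
Lebesgue-almost every vector satisfies (4) for all $\tau>1/d$ [16], and so has the same exponent up to $o(1)$.

The extra factor is the period of a clock. To compare integer counts with irrational rates, the handler must keep track of the fractional part of the expected counts.

## IV. EXAMPLES AND DISCUSSION

### A. Examples

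In the example of [1, Tables I and II], let $f$ indicate the abnormal state. Then $\bar f=1/9$ and $\lambda=10/9$. The malicious action is unmaskable and has $\gamma=1/9$ in both states. Hence $d=1$, and all three requirements are $\Theta(1/\varepsilon)$.

The tank of Section II-A is fully actuated. Let $f$ indicate arrival at each of $n\le K-1$ chosen levels. Then $d=n$. Indeed, if $y$ is orthogonal to every $\gamma(x,a)$, then $y\cdot\tilde g=0$, so $y\cdot f$ has the same mean on every cycle. The self-loop at level $1$ and the cycles between adjacent levels force $y\cdot f$ to be constant. It vanishes at an unchosen level, so $y=0$.

The derivative of $\bar f$ with respect to $p_x$ is a positive multiple of the advantage of raising $p_x$. Thus $(p_x)\mapsto\bar f$ is a submersion, and preimages of null sets are null. For $K\ge3$ and the two events "full" and "empty", the requirements are as follows.

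| Handler | Number of states |
|---|---|
| Hidden | $\Theta(\varepsilon^{-1})$ |
| Visible | $\Theta(\varepsilon^{-2})$ |
| Pure, rational $(p_x)$ | $\Theta(\varepsilon^{-2})$ |
| Pure, almost every $(p_x)$ | $\varepsilon^{-8/3+o(1)}$ |

The arithmetic effect already appears with one count. Take $K=2$ and $p_1=p_2=(\sqrt5-1)/2$. Pure handlers then need $\Theta(\varepsilon^{-3/2})$ states, whereas $\Theta(\varepsilon^{-1})$ suffice with coin tosses whose outcomes the attacker sees.

### B. Discussion: Reducing Memory by Design

Measured in bits, a visible handler needs $d\log_2(1/\varepsilon)+O(1)$ and a hidden one needs $\log_2(1/\varepsilon)+O(1)$. Theorem 2 therefore gives a reason to conceal the handler's operation, in addition to the passive bluffing proposed in [1].

The designer can also lower $d$. If the tank's actuator can raise $p_x$ but cannot lower it, no deviation is maskable. One counter then covers any fixed number of scenarios.

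## V. CONCLUSION

For finite ergodic plants with a common support and no dependence on the reaction, we have determined the memory needed by visible and hidden handlers up to constant factors. For pure handlers, we have determined the order for rational models and the typical exponent under Assumption 2. The pure exponent for the remaining models is open, as is the case in which reactions alter the plant.

## APPENDIX: PROOFS

Put $G=\max|g|$.

### Proof of Lemma 1

Choose $\chi_h$ so that $h(x,y)+\chi_h(y)-\chi_h(x)$ has mean $\beta$ under every row of $P$. Let $Z_k$ be the counter, taken to be zero during alarms. Put $Y_k=Z_k+\chi_h(X_k)$.

Under the benign policy, the squared Euclidean norm of $Y_k$ has conditional expected increase at most $C(1+W|\beta|)$ per step, before resets are applied. Each reset lowers it by at least $(W-C)^2-C^2\ge W^2/2$. The expected number of resets by time $T$ is therefore at most $CT(1+W|\beta|)/W^2$. Multiplying by $LW$ gives the first claim.

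The sum of $\hat h_k$ over a counting phase, or an initial part of one, has norm at most $2W$. At most $1+\sum_{k\le T}R_k/(LW)$ counting phases begin by time $T$. The rounding errors have conditional mean zero, so (1) follows. ∎

### Proof of Lemma 2

By Assumption 1, the support of the joint transition kernel does not depend on the action. Each nominal recurrent class is therefore closed and irreducible under every stationary policy.

For such a class, let $w$ be its nominal absorption probability and $\alpha$ its nominal alarm frequency. Let $\rho_\theta$ be the optimal profit of type $\theta$ within it. Benign play shows that
$$\rho_\theta+(G+\lambda)\alpha\ge0.$$

The sender can play benignly until absorption and optimally afterwards. Security thus gives $\sum w\rho_\theta\le\varepsilon$ and $\sum w\alpha\le\varepsilon$, where the sums run over classes. Hence the $w$-average of
$$\alpha+\sum_\theta\big(\rho_\theta+(G+\lambda)\alpha\big)$$
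is at most $C\varepsilon$. All its terms are nonnegative, so some class $\mathcal S$ has $\alpha\le C\varepsilon$ and $\rho_\theta\le C\varepsilon$ for all $2n$ types.

On $\mathcal S$, the average-reward optimality equation [17, Ch. 8] gives functions $b_\theta$ such that, for all $s,a$,
$$(1-r(m))\,\theta\cdot\sum_yp(y|x,a)g(x,y)-\lambda r(m)+D_ab_\theta(s)\le\rho_\theta.$$
Consequently $v_\theta(s)=\theta\cdot\chi(x)-b_\theta(s)$ satisfies
$$D_av_\theta(s)\ge\theta\cdot\gamma(x,a)-C(r(m)+\varepsilon).$$

Write $\theta_i$ as a nonnegative combination of the types, and let $V_i$ be the same combination of the $v_\theta$. With $\eta_0(s)=C(r(m)+\varepsilon)$, we have $\mathbb E_\pi\eta_0\le C\varepsilon$ and
$$\sigma_i(s,a):=D_aV_i(s)-\theta_i\cdot\gamma(x,a)+\eta_0(s)\ge0.$$

Averaging the mixtures that witness maskability gives a policy $b^*$ that induces $P$ and whose support is exactly the set of maskable pairs. Since $\sum_ab^*(a|x)\gamma(x,a)=0$ and $\mathbb E_\pi DV_i=0$,
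$$\sum_{s,a}\pi(s)\,b^*(a|x)\,\sigma_i(s,a)=\mathbb E_\pi\eta_0\le C\varepsilon.$$

Define
$$\eta(s)=\eta_0(s)+\sum_i\ \sum_{a:\,(x,a)\text{ maskable}}\sigma_i(s,a).$$
Then $\mathbb E_\pi\eta\le C\varepsilon$, and (2) and (3) hold. Averaging them under $b^*$ gives $|DV|\le\eta$. ∎

### Proof of Lemma 3

Let $z_1,\dots,z_N$ be the distinct values of $V$. By the existence theorem for power diagrams with prescribed cell volumes [15], there are real numbers $u_1,\dots,u_N$ for which each set
$$\mathcal K_i=\{y\in[0,1]^k:\ y\cdot z_i-u_i\ge y\cdot z_l-u_l\text{ for all }l\}$$
has volume $1/N$. Put $u(s)=u_i$ when $V(s)=z_i$.

Fix $s$ with $V(s)=z_i$. The compact set $B(s)^{\mathsf T}\mathcal K_i$ has volume $|\det B(s)|/N$. Its width in some coordinate is at least the $k$th root of that volume. So there are $j$ and $y,y'\in\mathcal K_i$ with
$$|(y-y')\cdot B_j(s)|\ge\big(|\det B(s)|/N\big)^{1/k}.$$

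On $\{S=s\}$, the definition of $\mathcal K_i$ gives
$$u(S')-u(s)\ge\max\{y\cdot\xi,\ y'\cdot\xi\}=\tfrac12(y+y')\cdot\xi+\tfrac12|(y-y')\cdot\xi|.$$
Taking conditional expectations yields
$$\mathbb E[u(S')-u(S)\mid S=s]\ge-k\,\big|\mathbb E[\xi\mid S=s]\big|+\tfrac12\big(|\det B(s)|/N\big)^{1/k}.$$
The left side averages to zero, because $S$ and $S'$ have the same law. Since $N\le\#\mathcal S$, the claim follows. ∎

### Proof of Theorem 1

*Lower bound.* By Definition 2, there are pairs $(x_j,a_j)$, $j\le d$, whose advantages are linearly independent and of which the first $d-1$ are maskable. Choose $\theta_i$ with $\theta_i\cdot\gamma(x_j,a_j)=\mathbf 1\{i=j\}$, and apply Lemma 2.

Fix $t\ge2$ such that $P^{t-1}$ has positive entries. Let $\mathbb E_s$ denote nominal expectation from $s=(m,x)$, and put $\xi=V(S_t)-V(S_0)$. Stationarity and $|DV|\le\eta$ give
$$\sum_s\pi(s)\,|\mathbb E_s\xi|\le t\,\mathbb E_\pi\eta\le C\varepsilon.\tag{6}$$

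Define a $d\times d$ matrix $B(s)$ by its columns
$$B_j(s)=\mathbb E_s\big[(D_{a_j}-D)V(S_{t-1})\ \big|\ X_{t-1}=x_j\big].$$
Equivalently, $B_j(s)=\mathbb E_s[\omega_j\xi]$, where
$$\omega_j=\frac{\mathbf 1\{X_{t-1}=x_j\}}{P^{t-1}(x,x_j)}\left(\frac{p(X_t|x_j,a_j)}{P(x_j,X_t)}-1\right).$$
These weights are bounded, so
$$|y\cdot B_j(s)|\le C\,\mathbb E_s|y\cdot\xi|\qquad\text{for all }y.\tag{7}$$

By Markov's inequality, $\mathbb E_s\eta(S_{t-1})\le C\varepsilon$ on a set of $\pi$-measure at least $1/2$. On that set, Lemma 2 gives
$$|B_j(s)-e_j|\le C\varepsilon\quad(j<d),\qquad B_{dd}(s)\ge1-C\varepsilon.$$

The last column may be very large, so we distinguish two cases. Expand $\det B(s)$ along its last row. The term containing $B_{dd}$ is at least $1/2$, and the other entries of that row are $O(\varepsilon)$. Hence at least one of the following holds:

- $|\det B(s)|\ge1/4$;
- $d\ge2$, and some $(d-1)\times(d-1)$ submatrix of the first $d-1$ rows has determinant at least $c/\varepsilon$ in absolute value.

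One alternative holds on a set of measure at least $1/4$. Let $k=d$ in the first case and $k=d-1$ in the second. On that set we have a $k\times k$ submatrix of the first $k$ rows whose determinant is at least $c\,\varepsilon^{k-d}$ in absolute value.

Apply Lemma 3 to $(S_0,S_t)$ and the first $k$ coordinates of $V$. Use this submatrix, divided by the constant in (7), on the chosen set, and the zero matrix elsewhere. With (6), we obtain
$$c\,\varepsilon^{(k-d)/k}\le(\#\mathcal S)^{1/k}\,\varepsilon.$$
In either case, $\#\mathcal M\,\#\mathcal X\ge\#\mathcal S\ge c\,\varepsilon^{-d}$.

*Upper bound.* A pair $(x,a)$ is maskable exactly when $p(\cdot|x,a)$ lies in the smallest face of $\operatorname{conv}\{p(\cdot|x,a'):a'\in\mathcal A\}$ that contains $P(x,\cdot)$. Faces of polytopes are exposed. Hence there is a function $\zeta(x,y)$ for which
$$\bar\zeta(x,a):=\sum_yp(y|x,a)\zeta(x,y)$$
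is zero on maskable pairs and at least one on all other pairs.

Let the rows of $\Pi$ be $d_0$ independent maskable advantages. Choose a linear map $\Lambda$ such that $\Lambda\Pi$ is the identity on their span. Then
$$|\gamma(x,a)-\Lambda\Pi\gamma(x,a)|\le C\,\bar\zeta(x,a),\tag{8}$$
and the left side vanishes identically if $d_1=d_0$.

Use the counter handler with random rounding. Take $h=\Pi\tilde g$ if $d_1=d_0$, and $h=(\Pi\tilde g,\zeta)$ otherwise. This score has dimension $d$ and nominal mean zero. Conditioning on each action and using (8) gives
$$\Big|\mathbb E\sum_{k\le T}(1-R_k)\tilde g_k\Big|\le C\,\Big|\mathbb E\sum_{k\le T}(1-R_k)h_k\Big|.$$
The difference $\tilde g-g$ telescopes over each counting phase. Together with (1) and the bound on the number of phases, this yields
$$\Big|\mathbb E\sum_{k\le T}(1-R_k)g_k\Big|\le\frac CL\,\mathbb E\sum_{k\le T}R_k+CW.$$

Fix $L\ge C/\lambda$, so that every profit is at most zero. By Lemma 1, some $W=O(1/\varepsilon)$ meets the false-alarm requirement. The handler has $(2W+1)^d+LW$ states.

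For rational data, $\chi$, $\Pi$ and $\zeta$ can be chosen rational. A fixed multiple of $h$ is then integer-valued. With that score no rounding occurs, and the handler is pure. ∎

### Proof of Theorem 2

*Upper bound.* Fix an integer $J\ge n$ with $(n-1)G\le\frac\lambda2(J-n+1)$. Put $w_j=(1,j,\dots,j^{n-1})$ for $1\le j\le J$. Any $n$ of these vectors form a basis.

Let $H_j$ be the counter handler with the scalar score $h^j=w_j\cdot g$ and random rounding. Our handler draws $j$ uniformly, stores it, and runs $H_j$. It has $J(2W+1+LW)$ states, and its benign alarm frequency is at most $CL/W$.

Neither the sender nor the plant receives any input from the handler. We may therefore run all the $H_j$ on one trajectory and average their profits. Let $O_k$ be the set of indices not in alarm at step $k$, and put $N_k=J-\#O_k$. The sum of the $J$ stage profits is
$$(\#O_k)\,\theta\cdot g_k-\lambda N_k.$$

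For each set $O$ with $\#O\ge n$, fix coefficients with $(\#O)\,\theta=\sum_{j\in O}c_j(O)w_j$. If $\#O<n$, set all $c_j(O)=0$. By the choice of $J$, the sum of the stage profits is in both cases at most
$$\sum_{j\in O_k}c_j(O_k)\,h^j_k-\frac\lambda2N_k.$$
The set $O_k$ is determined before step $k$. Thus $h_k^j$ can be replaced by $\hat h_k^j$ in expectation.

On an interval where $O_k$ is constant, each counter in $O_k$ stays within one counting phase. Its increments there sum to at most $3W$ in absolute value. The set $O_k$ changes only when an alarm begins or ends. Up to time $T$, the number of maximal such intervals is therefore at most
$$1+2J+\frac2{LW}\sum_{k\le T}N_k.$$

It follows that the expected total of the stage profits is at most
$$CW+\Big(\frac CL-\frac\lambda2\Big)\,\mathbb E\sum_{k\le T}N_k.$$
A sufficiently large constant $L$ makes every profit nonpositive. Then $W=O(1/\varepsilon)$ suffices.

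*Lower bound.* Choose a type $\theta$ and a pair $(x_1,a_1)$ with $\theta\cdot\gamma(x_1,a_1)>0$. Put $N=\#\mathcal M\,\#\mathcal X$ and $u=1/(2N)$. Let the sender play $a_1$ with probability $u$ at each visit to $x_1$, and follow the benign policy otherwise. This multiplies each entry of the joint transition matrix by a factor in $[1-u,1+Cu]$.

The Markov chain tree theorem [6] expresses the Cesàro limit of the transition probabilities of any $N$-state chain as a ratio of two sums over spanning forests. The forests depend only on the support, and each term is a product of at most $N$ matrix entries. The alarm frequency under this attack is therefore at most
$$\Big(\frac{1+Cu}{1-u}\Big)^N\varepsilon\le C\varepsilon.$$

The attacked plant's transition matrix is at least $P/2$ entrywise, so $x_1$ has stationary probability at least $c$. The long-run mean of $\theta\cdot g$ is then at least $cu$, and the profit is at least $cu-C\varepsilon$. Security forces $u\le C\varepsilon$, that is, $\#\mathcal M\ge c/\varepsilon$. ∎

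### Proof of Theorem 3

*Upper bound.* Suppose that an integer $q\ge1$ and a vector $z\in\mathbb Z^d$ satisfy $|\bar f-z/q|\le c\varepsilon$. Use the counter handler with $h=f-z/q$ and no rounding. The counter lies in a union of at most $q$ translates of $\mathbb Z^d$. The handler is thus pure and has at most $q(2W+1)^d+LW$ states.

Here $\beta=\bar f-z/q$ and $g=h-\beta$. Fix $L\ge2/\lambda$. By (1), every profit is at most $|\beta|$. If $c$ is small enough, Lemma 1 gives $\varepsilon$-security with $W=O(1/\varepsilon)$. Hence
$$M_{\rm pure}(\varepsilon)\le Cq\,\varepsilon^{-d}.$$
Together with Theorem 1, this settles the rational case.

Now assume (4). For every $Q>1$, Dirichlet's theorem [16] gives $1\le q\le Q$ with $\|q\bar f\|\le Q^{-1/d}$. By (4), $q\ge cQ^{1/(d\tau)}$. Therefore
$$\|q\bar f\|/q\le CQ^{-(1+\tau)/(d\tau)}.$$
Taking $Q=C\varepsilon^{-d\tau/(1+\tau)}$ proves the upper bound in (5).

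*Lower bound.* We show that the values of $V$ are closely packed near a typical state and also extend over a large region.

**Step 1: $V$ tracks each transition.** Apply Lemma 2 with $\theta_i=e_i$. Under Assumption 2, all pairs are maskable. The handler is pure, so the next joint state is a function $s'(s,y)$. By (2) and (3), the quantity
$$V(s'(s,y))-V(s)-\tilde g(x,y)$$
has a mean of norm at most $\eta(s)$ under each law $p(\cdot|x,a)$. These laws span the vector space on their common support. The quantity itself therefore has norm at most $C\eta(s)$ for each $y$ in that support.

Run the nominal chain in stationarity, and write $V^k=V(S_k)$. We have shown that
$$V^k-V^{k-1}=\tilde g_k+\Delta_k,\qquad\mathbb E|\Delta_k|\le C\varepsilon.\tag{9}$$

Let $\Sigma(x)=\sum_yP(x,y)\tilde g(x,y)\tilde g(x,y)^{\mathsf T}$, and let $\Sigma$ be its stationary mean. A null vector of $\Sigma$ is orthogonal to every advantage. Since $d=n$, the matrix $\Sigma$ is positive definite.

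For $F_j=\sum_{k\le j}f_k$, we use the standard local bound
$$\sup_{x,z}\ \Pr{}_x(F_j=z)\le Cj^{-d/2}.\tag{10}$$
To obtain it, perturb the simple leading eigenvalue of $P$ [18]. Since the asymptotic covariance $\Sigma$ is positive definite, this gives $|\mathbb E_xe^{i\omega\cdot F_j}|\le Ce^{-cj|\omega|^2}$ on a fixed ball around zero. Esseen's inequality [19] bounds each point mass by a constant times the integral of this modulus over the ball.

**Step 2: many states lie near a typical state.** Put
$$\ell=\lfloor c_1\varepsilon^{-1/(1+\tau)}\rfloor,\qquad\nu=c_0\ell^{-\tau}/3,$$
and define
$$E=\Big\{\sum_{k\le2\ell}|\Delta_k|\le\nu,\ \ \max_{j\le2\ell}|V^j-V^0|\le C_1\sqrt\ell\Big\}.$$
Take $c_1$ small and $C_1$ large. Markov's inequality for the errors in (9), and Doob's inequality for the martingale $\sum\tilde g_k$, give $\Pr(E)\ge3/4$. Call $s$ *typical* if $\Pr_s(E)\ge1/2$. Typical states have $\pi$-measure at least $1/2$.

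Start from a typical state $s=(m,x)$. For each $j\in(\ell,2\ell]$, (10) shows that $F_j$ takes at least $c\ell^{d/2}$ values on $E$. On that event,
$$\big|V(S_j)-\chi(X_j)-V(s)+\chi(x)-(F_j-j\bar f)\big|\le\nu.$$

Distinct pairs $(j,F_j)$ in this range give points $F_j-j\bar f$ at distance at least $3\nu$. For different $j$, this follows from (4). For equal $j$, it follows from integrality, since (4) forces $c_0\le1/2$. Distinct pairs therefore lead to distinct joint states. Hence
$$\#\{s'\in\mathcal S:\ |V(s')-V(s)|\le C_1\sqrt\ell\}\ge c\,\ell^{1+d/2}.\tag{11}$$

**Step 3: typical states are widely spread.** Change coordinates linearly so that $\Sigma=I$, and use Euclidean norms for the rest of the proof. Let $z_1,\dots,z_N$ be a maximal $\kappa$-separated subset of the values of $V$ at typical states, where $\kappa=C_2\sqrt\ell$. For large $C_2$, the corresponding sets in (11) are disjoint. Thus
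$$\#\mathcal S\ge cN\ell^{1+d/2}.\tag{12}$$

Let $\psi$ be a radial function with $\nabla\psi(v)=v(1+|v|^2)^{-d/2}$. Differentiation gives
$$\operatorname{tr}\nabla^2\psi(v)=d\,(1+|v|^2)^{-d/2-1},$$
$$|\nabla\psi(v)|\le C(1+|v|)^{1-d},\qquad|\nabla^3\psi(v)|\le C(1+|v|)^{-d-1}.$$

Define $U(v)=\kappa^2\sum_i\psi((v-z_i)/\kappa)$. By separation, the $i$th nearest center $z$ to any point $v$ satisfies $1+|v-z|/\kappa\ge c\,i^{1/d}$. Summing over the centers yields
$$|\nabla U|\le C\kappa N^{1/d},\qquad|\nabla^3U|\le C/\kappa.$$
Moreover, $\operatorname{tr}\nabla^2U$ is nonnegative everywhere. It is at least $c$ at $V(s)$ for typical $s$, because each such point lies within $\kappa$ of a center.

Stationarity, (9) and Taylor's formula now give
$$0=\mathbb E[U(V^1)-U(V^0)]\ge\tfrac12\,\mathbb E\operatorname{tr}\big[\Sigma(X_0)\nabla^2U(V^0)\big]-\frac C\kappa-C\kappa N^{1/d}\varepsilon.$$

To replace $\Sigma(X_0)$ by $I$, solve the matrix Poisson equation $\Psi-P\Psi=\Sigma(\cdot)-I$. By stationarity,
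$$\mathbb E\operatorname{tr}\big[(\Sigma(X_0)-I)\nabla^2U(V^0)\big]=\mathbb E\operatorname{tr}\big[\Psi(X_1)\big(\nabla^2U(V^1)-\nabla^2U(V^0)\big)\big].$$
The right side is $O(1/\kappa)$, since $\mathbb E|V^1-V^0|\le C$. We conclude that
$$c\le C/\kappa+C\kappa N^{1/d}\varepsilon.$$

As $\varepsilon\to0$ we have $\kappa\to\infty$, so $N\ge c(\kappa\varepsilon)^{-d}$. Substitution in (12) gives $\#\mathcal S\ge c\,\ell\,\varepsilon^{-d}$, which is the lower bound in (5). ∎
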